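# Random Automata that Recurrent Cascade-Correlation Can and Cannot Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

Kremer identified infinitely many obstacles to representing a finite state automaton by a Recurrent Cascade-Correlation (RCC) network. We ask whether a typical automaton meets any of them. For a random $n$-state automaton over $k$ symbols, with an average of $d$ legal symbols per state, the answer changes at $d=\sqrt k$. Below this value, the automaton is representable with a positive limiting probability, given by an explicit infinite product. Above it, the probability is $\exp(-\Theta(n))$, and a constant fraction of the transitions must be changed before any RCC network can represent the machine. The threshold is the first of a sequence, $k^{1-1/r}$, which also governs cascades of arbitrary finite-valued units.

## 1 INTRODUCTION

A proof that an architecture cannot represent certain automata leaves open how often those automata occur. For RCC the evidence points both ways. The architecture learns the Reber grammar [Fahlman, 1991]. Yet it cannot represent the two-state parity automaton, and every input period supplies further obstacles [Kremer, 1996].

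We therefore ask when RCC can represent an automaton drawn at random. The answer depends on the *branching* $d$, the mean number of symbols which are legal in a state. Since RCC has no feedback between distinct units, one might expect it to fail at $d=1$, where the transition diagram acquires a giant strongly connected component. It actually survives until $d$ reaches the square root of the alphabet size. There the number of transitions which stand in its way jumps from bounded to linear.

Section 2 recalls the architecture, and Section 3 defines the random automata. Section 4 discusses earlier work and puts Kremer's theorem in the form we need. Section 5 treats automata below the threshold. Section 6 treats those above it and contains the main argument. Section 7 draws consequences for languages and for stronger units.

## 2 THE RCC ARCHITECTURE

The lowest numbered units of an RCC network hold a constant bias and a one-hot code of the current symbol. Every other unit starts at zero and obeys

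$$a_j(t+1)=\sigma\Big(\sum_{i<j}W_{ij}a_i(t+1)+W_{jj}a_j(t)\Big),$$

where $\sigma$ is the logistic function. An output unit reports 1 by an activation of at least $2/3$, and 0 by an activation of at most $1/3$.

Our constructions use four components, described first with the step function in place of $\sigma$.

- A Boolean *gate* is a unit with $W_{jj}=0$.
- A *latch* has net input $2\cdot\mathrm{set}-2\cdot\mathrm{reset}+a_j(t)-1/2$.
- A *clock* has net input $1/2-a_j(t)$, and so gives the parity of the time.
- A one-step *delay* uses two latches, which sample a signal at odd and at even times respectively. Gates select the latch which is not currently sampling.

An initial value of 1 is obtained by storing the complement. All net inputs can be kept at distance at least $1/2$ from zero. If the weights are multiplied by a large constant, induction on time and unit number shows that the logistic network stays uniformly close to the Boolean one.

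## 3 RANDOM FINITE STATE AUTOMATA

Our automata have *live* states $1,\dots,n$ and a fixed alphabet of $k\ge2$ symbols. An entry $(q,a)$ of the transition table may be absent, in which case reading $a$ in state $q$ leads to an absorbing dead state. We write $q\cdot w$ for the state reached from $q$ by the word $w$. RCC *represents* an automaton if, for every choice of initial state, some network reports the current state after each input symbol. Accepting states are considered in Section 7.

In the random automaton $M(n,\theta)$, each entry is present independently with probability $\theta\in(0,1]$. Its target is then chosen uniformly and independently among the live states. The branching is $d=k\theta$, and $\theta=1$ gives the uniform complete automaton. All parameters other than $n$ are fixed, and "whp" means with probability tending to one as $n\to\infty$.

We need to follow several states at once. For $r\ge2$, an *$r$-run* consists of a tuple $x$ of $r$ states and a word $w$, such that the $r$ states are live and distinct after every prefix of $w$, including the empty one. Its *trace* is the labelled digraph of the states and transitions it uses. The run is *closed* if $w$ is nonempty and $x\cdot w=x$. It is *simple* if all $r(|w|+1)$ states along it are distinct. An *$r$-shuffle* is a set of $r$ live states on which every permutation is induced by some word of even length. For example, the states of the parity automaton form a 2-shuffle, because the word 01 exchanges them.

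On average, $k\theta^r$ symbols are legal in all states of a given $r$-tuple. This number equals one when $d=k^{1-1/r}$, which is the source of our thresholds.

## 4 PREVIOUS RESULTS CONCERNING RCC AND RANDOM AUTOMATA

Under constant input, RCC cannot produce a period greater than two [Giles, 1995]. Kremer extended this to inputs of period $p$: the period $\omega$ of the response must divide $p$ when $p$ is even, and $2p$ when $p$ is odd [Kremer, 1996]. Ring showed that some automata remain out of reach for every finite-valued transfer function [Ring, 1998].

In the other direction, call an automaton *aperiodic* if no word acts on its states with a cycle of length greater than one. By [Krohn, 1965], the state of an aperiodic automaton is a function of the state of a cascade of latches. Each latch is controlled by the current symbol and the previous values of earlier latches. Knorozova and Ronca used this to characterize the regular languages of cascades with positive recurrent weights [Knorozova, 2024]. Aperiodic automata with an added clock are studied in [Ésik, 2003].

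These ideas combine into the criterion below, for which we claim no novelty. Here and later, each lemma is stated after the argument which proves it.

Present $uw^i$ to a network, where $|w|$ is even, and suppose that the units below $j$ converge along each residue class of times modulo $|w|$. The values $z_i$ of unit $j$ after $uw^i$ satisfy $z_{i+1}=f_i(z_i)$. The maps $f_i$ are nondecreasing and converge pointwise to a bounded analytic function $f$, whose fixed points are isolated. If $\liminf z_i<\limsup z_i$, choose $c$ strictly between them with $f(c)\ne c$. For large $i$, the sign of $f_i(c)-c$ is constant, so the sequence can cross $c$ in only one direction. This is a contradiction. By induction all units converge, and so, for each suffix $u'$, the answer after $uw^iu'$ is eventually constant.

Conversely, suppose that no word of even length has a cycle of length greater than one. The automaton which reads two symbols at a time is then aperiodic. Its cascade of latches can be built from the components of Section 2 and updated at even times. At odd times, gates apply the one outstanding symbol.

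**Lemma 1:** *RCC represents an automaton if and only if no word of even length acts on it with a cycle of length greater than one. If RCC recognizes a regular language, then the minimal automaton of that language satisfies this condition.*

Random automata have mostly been studied with complete tables; see [Cai, 2017] for their graph structure and [Chapuy, 2022] for the action of words. In that case a single symbol already has a long cycle whp. The closest result we know is in [Bassino, 2013], on random automata whose $k$ symbols are partial injections. There purity, which is aperiodicity with inverse symbols included, has probability $O(n^{-k/2})$. The authors ask whether the decay is exponential. We prove exponential decay for $M(n,\theta)$ above the threshold, but do not treat their model.

The model $M(n,\theta)$ is used to generate benchmarks for neural networks in [DuSell, 2026], where samples with star-free languages are detected and discarded. We know of no earlier threshold theorem for aperiodicity or RCC representability in this model.

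## 5 AUTOMATA WITH LOW BRANCHING

Let $\mu$ denote the Möbius function.

**Theorem 1:** *If $k\theta^2<1$, the probability that RCC represents $M(n,\theta)$ tends to*

$$P=\prod_{i\ge2}(1-k\theta^i)^{-\mu(i)/i}\ \prod_{j\ \mathrm{odd}}\left(\frac{1+k\theta^{2j}}{1-k\theta^{2j}}\right)^{\mu(j)/(4j)}>0.$$

*The first product alone is the limiting probability of aperiodicity. Moreover, whp one can delete a number of transitions which is bounded in probability, and obtain an automaton represented with $O(n\log^2n)$ units. If $k\theta^2=1$, the probability of representability tends to zero.*

The difficulty is that a run may revisit its own transitions. We begin with a count which allows for this. It holds for every $r$ and $\theta$, and will be used again in Section 6.

Put $h=\lfloor\sqrt{\log n}\rfloor$. Adapting a notion used in [Bordenave, 2020], call a digraph *untangled* if no connected subgraph with at most $3h$ edges has more edges than vertices. Connectedness ignores directions. A violation contains a subgraph with $v\le3h$ vertices and $v+1$ edges. For each $v$ there are at most $(kv^2)^{v+1}=n^{o(1)}$ labelled types, and each occurs with probability at most $1/n$. Hence $M(n,\theta)$ is untangled whp.

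In an untangled digraph, at most two walks of a given length $\ell\le h$ join two given vertices. Indeed, three such walks would lie in a connected subgraph with at most one undirected cycle. If that subgraph has a directed cycle, a walk in it is determined by its ends and its length. Otherwise all its walks are paths, and at most two paths have the same ends. Now cut a longer walk into pieces of length at most $h$, and record the ends of each piece and one further bit. This gives:

(∗) An untangled digraph with $O(\log n)$ vertices has at most $(\log n)^{O(\sqrt{\log n})}=n^{o(1)}$ walks of length $O(\log n)$.

Fix a constant $c$. A *history* is a list of at most $c$ $r$-runs, of total length at most $c\log n$, whose traces have an untangled union $G$ with $v$ vertices and $e\le v+c$ edges. A step is *free* if none of its $r$ transitions was used earlier in the list. If there are $f$ free steps, then $rf\le e$.

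The digraph $G$ has at most $rc$ sources, $rc$ sinks and $rc$ components. Since $e-v\le c$, its unlabelled shape is a subdivision of one of boundedly many digraphs. There are thus $(\log n)^{O(1)}$ shapes. By (∗), there are $n^{o(1)}$ ways to lay the walks on a shape. A symbol needs to be chosen only at a free step, since otherwise an earlier transition determines it. Finally, there are at most $n^v$ ways to name the vertices, and the required transitions are present with probability at most $(\theta/n)^e$.

**Lemma 2:** *For fixed $c$, the probability that $M(n,\theta)$ contains a history with given parameters $v,e,f$ is at most $n^{v-e+o(1)}k^f\theta^e$, uniformly over the $O(\log^3n)$ possible triples.*

Now suppose that $\rho=k\theta^r<1$, and choose $C$ so that $\rho^{(C\log n)/r}\le n^{-r-1}$. In an untangled automaton, consider a shortest $r$-run whose trace has $e>v$ or $e\ge C\log n$. By minimality, $e\le v+r$ and $e\le C\log n+r$. Along the run, $e-v$ starts at $-r$ and never decreases.

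Discard the steps which use no new transition. At most $e$ steps remain, in blocks of consecutive steps. A step which reaches a new vertex is never followed by a discarded step. Hence every block but the last ends with a step which raises $e-v$, and there are at most $2r+1$ blocks. They form a history with the same trace, and

$$n^{v-e}k^f\theta^e\le n^{v-e}\rho^{e/r}\le 1/n.$$

By Lemma 2, whp there is no such run.

Every vertex in the trace of a closed run has an incoming and an outgoing edge. When $e\le v$, this trace is therefore a disjoint union of at most $r$ cycles. Let $u$ be the primitive root of the run's word, that is, the shortest word of which it is a power. The cycles have labels $u^{\omega_1},u^{\omega_2},\dots$. A cycle labelled $u^\omega$ has exactly $\omega$ states from which its label reads $u^\omega$, so $\sum\omega_i\ge r$. The expected number of such families of cycles is at most

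$$\sum_{p\ge1}k^p\sum_{T\ge r}(T+1)^r\theta^{pT}=O\Big(\sum_{p\ge1}\rho^p\Big)=O(1).$$

Deleting one transition from each family destroys all closed $r$-runs.

**Lemma 3:** *If $k\theta^r<1$, then whp every $r$-run visits $O(\log n)$ states, and every closed $r$-run has a disjoint union of cycles as its trace. The number of deletions needed to destroy all closed $r$-runs is bounded in probability.*

**Proof of Theorem 1:** Consider a cycle labelled $u^\omega$, with $u$ primitive of length $p$. Call it *bad* if $\omega\ge3$, or if $\omega=2$ and $p$ is even. On a bad cycle, either $u$ or $u^2$ violates the condition of Lemma 1.

Conversely, let $k\theta^2<1$, and suppose that $|w|$ is even and $q\cdot w^j=q\ne q\cdot w$ for some $j\ge1$. The pair $(q,q\cdot w)$ and the word $w^j$ form a closed 2-run. On the event of Lemma 3, its walk from $q$ follows a cycle labelled $u^\omega$, where $w=u^i$ and $\omega\nmid i$. Since $pi$ is even, this cycle is bad. So whp representability is equivalent to the absence of bad cycles.

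There are $n(n-1)\cdots(n-p\omega+1)/\omega$ possible cycles with label $u^\omega$. Their expected number is at most $\theta^{p\omega}/\omega$ and tends to that value. For finitely many labels, distinct up to rotation, the counts converge to independent Poisson variables. Indeed, disjoint cycles give the Poisson factorial moments, while intersecting cycles have more edges than vertices and contribute $O(1/n)$.

Up to rotation, there are $N_p=\frac1p\sum_{j\mid p}\mu(j)k^{p/j}$ primitive words of length $p$. Their generating function is

$$\Phi(z)=\sum_pN_pz^p=-\sum_j\frac{\mu(j)}j\log(1-kz^j).$$

The limiting means for the bad labels add up to

$$\Lambda=\sum_{\omega\ge2}\frac{\Phi(\theta^\omega)}\omega-\frac{\Phi(\theta^2)-\Phi(-\theta^2)}4 .$$

This is finite, so long bad cycles are negligible by Markov's inequality, and the probability of having no bad cycle tends to $\exp(-\Lambda)$. For $i\ge2$, the sum of $\mu$ over the proper divisors of $i$ is $-\mu(i)$. Hence

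$$\Lambda=\sum_{i\ge2}\frac{\mu(i)}i\log(1-k\theta^i)-\sum_{j\ \mathrm{odd}}\frac{\mu(j)}{4j}\log\frac{1+k\theta^{2j}}{1-k\theta^{2j}},$$

which gives $P$. For aperiodicity, every cycle with $\omega\ge2$ is bad, and only the first sum appears. If $k\theta^2=1$, then $N_p\theta^{2p}\sim1/p$. The sum of the means diverges, and the Poisson limit for finite sets of labels shows that a bad cycle exists whp.

It remains to build the small network. Delete transitions as in Lemma 3. A 2-run now visits $O(\log n)$ states and never repeats a pair, so for some $B=O(\log^2n)$ there is no 2-run of length $B$. Thus a word of length $B$ has at most one live state in its image.

Let $q_0$ be the initial state. Put $Q_j(0)=\{q_0\}$ for $0\le j\le B+1$. For $t\ge1$, let $Q_0(t)$ contain all live states, and let $Q_j(t)$ be the live part of the image of $Q_{j-1}(t-1)$ under the $t$-th symbol. Each level is computed from the preceding one by $O(n)$ gates and delays. While the automaton is alive, $Q_B(t)$ consists exactly of its state. It dies at the first time at which $Q_{B+1}(t)$ is empty, and one latch records this. □

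## 6 AUTOMATA WITH HIGH BRANCHING

Bad cycles also occur above the threshold. However, whp only $o(n)$ cycles have length below any fixed bound, so disjoint cycles alone cannot show that linearly many changes are needed. Our central theorem shows that they are needed, for every $r$.

**Theorem 2:** *Let $r\ge2$ and $k\theta^r>1$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-\exp(-cn)$. Every automaton whose table differs from that of $M(n,\theta)$ in at most $cn$ entries contains an $r$-shuffle.*

We expose the automaton in two stages. The first supplies very many long runs, whichever entries are removed. An entropy argument shows that these runs are spread over many tuples. The second stage then closes them into shuffles in linearly many ways.

Write $\theta=\tau+\beta$, with $\tau,\beta>0$, so that $\rho=k\tau^r>1$. Declare each entry *early* with probability $\tau$, *late* with probability $\beta$, and absent otherwise. Stage one reveals these classes and the early targets. The early transitions form an automaton $M_1$ distributed as $M(n,\tau)$. Put

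$$K=9+\frac{4r}{\log\rho},\qquad \varepsilon=\frac{\beta^{2r}}{16K},$$

so that $\varepsilon<\min(\log\rho,\ \beta^r/64)$. Let $L$ be the largest even integer with $\rho^L\le n^{r-\varepsilon}$. All runs in this section are $r$-runs.

We first bound the number of short runs with given ends. Suppose that $M_1$ is untangled, and fix tuples $x,y$ and a length $\ell\le L$. Form a maximal list of simple runs of length $\ell$ from $x$ to $y$, each using a transition not used earlier in the list. Follow $v,e,f$ along the list, together with the *weight* $n^{v-e}\rho^f$.

Each run after the first consists of $r$ disjoint paths whose ends have already been visited. A path which uses a new transition raises $e-v$, because its last new transition enters an old vertex. Thus the run raises $e-v$ by some $j\ge1$, and $j\ge r$ if it has a free step. It multiplies the weight by $n^{-j}$ if it has no free step, and by at most $n^{-j+r-\varepsilon}$ otherwise. In both cases the factor is at most $n^{-\varepsilon j/r}$. For the first run, or an unfinished run, the same bound holds with an extra factor $n^r$. The initial weight is $n^r$.

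Let $b=\lceil r(3r+1)/\varepsilon\rceil$. If $e-v$ ever reaches $b$, stop at that step. We then have boundedly many runs and $e-v\le b+r$, so we have a history. Its weight is at most $n^{3r-\varepsilon b/r}\le1/n$. Since $k^f\tau^e\le\rho^f$, Lemma 2 shows that whp no such history occurs anywhere in $M_1$.

Consequently every maximal list has at most $b+r$ members. Their union has $O(\log n)$ vertices and contains all simple runs of length $\ell$ from $x$ to $y$. We can now apply (∗).

**Lemma 4:** *Whp, for all tuples $x,y$ and all $\ell\le L$, the automaton $M_1$ has at most $n^\varepsilon$ simple runs of length $\ell$ from $x$ to $y$.*

Next we bound the number of long runs from below. Attach to every pair (tuple, symbol) an independent coin, showing heads with probability $\kappa=\exp(\varepsilon)/\rho<1$. We look for a long simple run using only heads, by depth-first search as in [Krivelevich, 2013].

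Keep a stack of tuples, and call a state *used* once it has appeared on the stack. In each round remove the top tuple, first pushing a new root of $r$ unused states if the stack is empty. For each symbol in turn, examine the coin and the $r$ entries of this tuple. If the coin shows heads and the entries lead in $M_1$ to distinct unused states, push the resulting tuple. Since the tuples are disjoint, no entry is examined twice.

Write $\kappa\rho=1+3\gamma$, and run $J=\lfloor\alpha_0n\rfloor$ rounds. At most $r(k+1)J$ states are used. If $\alpha_0>0$ is small enough, each of the $kJ$ trials succeeds with conditional probability at least $(1+2\gamma)/k$. By Chernoff's bound, at least $(1+\gamma)J$ trials succeed, except with probability $\exp(-c_0n)$ for some $c_0>0$. The stack then holds at least $\gamma J$ tuples, and at most $k$ of each depth. Put $\alpha=\gamma\alpha_0/(2k)$. We have found a simple run of heads of length

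$$m=4gL,\qquad\text{where } g=\lfloor\alpha n/(4L)\rfloor .$$

A given simple run of this length has all heads with probability $\kappa^m$. If $M_1$ has fewer than $\kappa^{-m}/2$ such runs, the search therefore succeeds with conditional probability below $1/2$. So this shortage has probability at most $2\exp(-c_0n)$.

For a set $D$ of entries, let $M_1-D$ be the result of deleting them. It is distributed as $M_1$ conditioned on having no early entry in $D$. A shortage in $M_1-D$ thus has probability at most $2\exp(-c_0n)(1-\tau)^{-|D|}$. If $c_1>0$ is small, the sum of these bounds over all $|D|\le c_1n$ tends to zero.

We also need places from which a run can be closed. Call a tuple *open* if, for some symbol, all $r$ of its entries are late. Divide $\{0,\dots,m-1\}$ into four consecutive quarters. Let $T_1,T_2$ be the even times of the first two, and $T_3,T_4$ the odd times of the last two. Each $T_i$ has $m/8$ elements. Call a simple run of length $m$ *good* if its tuple is open for at least a fraction $\beta^r/2$ of the times in each of $T_3$ and $T_4$.

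Condition on the presence of a given simple run in $M_1$. At each time choose a symbol other than the one which the run reads next. The corresponding entries are distinct and unaffected by the conditioning. By Chernoff's bound, the expected number of simple runs of length $m$ which are not good is at most

$$2n^r\rho^m\exp(-\beta^rm/64)=o(\kappa^{-m}).$$

Markov's inequality now gives:

**Lemma 5:** *Whp, for every set $D$ of at most $c_1n$ entries, $M_1-D$ has at least $\frac14\rho^m\exp(-\varepsilon m)$ good runs.*

We now play these two lemmas against each other. Fix an outcome of stage one satisfying both, and fix $D$. Choose a good run $X$ of $M_1-D$ uniformly. Independently choose uniform times $t_i\in T_i$, and let $Y=(X_{t_1},\dots,X_{t_4})$ be the tuples at those times. We show that the entropy $H(Y)$ is close to its maximum possible value.

For a fixed $t=(t_1,\dots,t_4)$, shift all four times by $jL$, cyclically within their quarters, for $j=0,\dots,g-1$. Together with the five ends of the quarters, these times cut the run into at most $4g+4$ pieces of length at most $L$. By Lemma 4, the tuples at the cuts determine the run up to $n^{\varepsilon(4g+4)}$ choices. Apply subadditivity of entropy and average over $t$. Each shift preserves the distribution of $t$, so

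$$m(\log\rho-\varepsilon)-\log4\ \le\ H(X)\ \le\ gH(Y\mid t)+5r\log n+(4g+4)\varepsilon\log n .$$

We have $L\log\rho\ge(r-\varepsilon)\log n-O(1)$ and $L\le r\log n/\log\rho$. Dividing by $g$ gives, for large $n$,

$$H(Y)\ge H(Y\mid t)\ge(4r-K\varepsilon)\log n .$$

Call a value of $Y$ *heavy* if its probability exceeds $n^{1-4r}$. There are at most $n^{4r-1}$ heavy values, so $H(Y)\le\log2+(4r-\Pr[Y\text{ heavy}])\log n$. Hence $\Pr[Y\text{ heavy}]\le K\varepsilon+o(1)\le\beta^{2r}/8$.

On the other hand, the last two tuples of $Y$ are both open with probability at least $\beta^{2r}/4$. Let $\nu$ be the distribution of $Y$, restricted without renormalization to the values which have this property and are not heavy. Since $X$ is simple, a state on it determines the time at which it occurs. This gives (c) below, and the other properties are already established.

**Lemma 6:** *Whp, for every set $D$ of at most $c_1n$ entries, there is a measure $\nu$ on quadruples of tuples $y=(y_1,y_2,y_3,y_4)$ such that:*

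*(a) its total mass lies between $\beta^{2r}/8$ and 1;*

*(b) each quadruple has mass at most $n^{1-4r}$;*

*(c) prescribing one coordinate in each of two different tuples leaves mass at most $(8/m)^2=O(n^{-2})$;*

*(d) whenever $\nu(y)>0$, the four tuples occur in order on a simple run of $M_1-D$, at even, even, odd and odd times, and $y_3,y_4$ are open.*

**Proof of Theorem 2:** We use two standard inequalities.

- A function of $N$ independent variables, each able to change it by at most one, falls at least $z$ below its mean with probability at most $\exp(-2z^2/N)$ [McDiarmid, 1989].
- For nonnegative weights on a graph with independence number $U$, the square of the total weight is at most $U$ times the sum of the products of weights over ordered pairs of equal or adjacent vertices [Motzkin, 1965].

Fix stage one, $D$ and $\nu$ as in Lemma 6. For each open tuple, select a symbol whose $r$ entries are late. Let $\pi,\pi'$ generate the symmetric group $S_r$. Now reveal the late targets. Say that a quadruple $y$ in the support of $\nu$ *closes* if, for every $i$, the selected symbols send

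- the $i$-th state of $y_3$ to the $\pi(i)$-th state of $y_2$, and
- the $i$-th state of $y_4$ to the $\pi'(i)$-th state of $y_1$.

This prescribes the targets of $2r$ distinct late entries, and has probability $n^{-2r}$. If it happens, the routes $y_2\to y_3\to y_2$ and $y_2\to y_4\to y_1\to y_2$ have even length by (d), and induce $\pi$ and $\pi'$. So the states of $y_2$ form an $r$-shuffle.

Let $Z_1$ be the total mass of the quadruples which close. Let $Z_2$ be the sum of $\nu(y)\nu(y')$ over ordered pairs, possibly equal, which both close and share a late entry. By (a), $\mathbb EZ_1\ge\beta^{2r}n^{-2r}/8$.

Suppose that $y$ and $y'$ share exactly $j\ge1$ late entries. They can both close only if they prescribe the same targets for these, and then do so with probability $n^{j-4r}$. Given $y$, there are $O(1)$ ways to match the shared entries, and each fixes $2j$ distinct coordinates of $y'$. The mass of such $y'$ is $O(n^{-2})$ when $j=1$, by (c). It is $O(n^{4r-2j}n^{1-4r})$ when $j\ge2$, by (b). Therefore

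$$\mathbb EZ_2=O\Big(n^{-1-4r}+\sum_{j=2}^{2r}n^{1-j-4r}\Big)=O(n^{-1-4r}).$$

Let $U$ be the largest number of closing quadruples with pairwise disjoint sets of late entries. Then $Z_1^2\le UZ_2$, and the Cauchy–Schwarz inequality gives

$$\mathbb EU\ge(\mathbb EZ_1)^2/\mathbb EZ_2\ge2c_2n,$$

where $c_2>0$ depends on neither $D$ nor the outcome of stage one. Changing one late target changes $U$ by at most one, so $\Pr[U\le c_2n]\le\exp(-2c_2^2n/k)$.

Choose $0<c_3<\min(c_1,c_2)$ so small that the sum of this bound over all $|D|\le c_3n$ tends to zero. Whp every such $D$ has $U>|D|$. Some closing quadruple then avoids $D$, and its shuffle survives the deletion of $D$.

Finally, let $R$ be the least number of deletions which destroy all $r$-shuffles of $M(n,\theta)$. We have shown that $R>c_3n$ whp, so $\mathbb ER\ge c_3n/2$ for large $n$. Changing one table entry changes $R$ by at most one. Hence $R>c_3n/4$ except with exponentially small probability. A shuffle which survives the deletion of a set of entries survives every alteration of those entries. □

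Taking $r=2$ and applying Lemma 1 gives the other side of the RCC threshold. For a matching lower bound on the probability, note that an automaton is aperiodic if no transition leads to a higher numbered state. This happens with probability at least $(n!/n^n)^k\ge\exp(-kn)$.

**Corollary 1:** *If $k\theta^2>1$, RCC represents $M(n,\theta)$ with probability $\exp(-\Theta(n))$. Whp, the least number of entries which must be changed to make it representable is $\Theta(n)$.*

## 7 CONCLUSIONS

Theorems 1 and 2 place the limit of RCC at branching $\sqrt k$. Apart from its begin and end markers, the Reber grammar has five symbols and two choices in each state, so it lies just below this limit. A large random automaton with $k=5$ and $d=2$ is representable with probability about $0.67$, although it is aperiodic with probability only about $0.39$. The difference comes from the factor of two which Kremer's theorem allows for odd periods. With $d=3$, both probabilities are exponentially small.

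One might hope that the accepted language is easier to represent than the state. Start $M(n,\theta)$ in state 1, make each live state accepting by a fair coin, and suppose that $k\theta^r>1$. By Theorem 2 there are whp linearly many disjoint $r$-shuffles, found by repeatedly deleting the transitions which leave those already chosen. Independently, each is *mixed*, containing both accepting and rejecting states, with probability at least $1/2$. The states of a mixed shuffle are pairwise inequivalent, since any two can be moved to an accepting and a rejecting state.

To reach such a shuffle, explore from state 1 until the entries of $n_0=\lfloor n^{1/3}\rfloor$ states have been revealed. Whp no state is reached twice, so the language is finite if the search dies out. Otherwise, since $k\theta>1$, the number of reached but unexplored states is at least $(k\theta-1)n_0/2$, outside an event of vanishing probability. The unexplored states carry an independent copy of $M(n-n_0,\theta(1-n_0/n))$. This contains a copy of $M(n-n_0,\theta')$ for some fixed $\theta'<\theta$ with $k\theta'^r>1$, so whp a positive fraction of its states lie in mixed shuffles. By symmetry, whp one of the reached states does.

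**Corollary 2:** *If $k\theta^r>1$, then whp either the language is finite or its minimal automaton contains an $r$-shuffle. In particular, for $d>\sqrt k$, whp RCC recognizes the language only if it is finite.*

The higher thresholds measure the value of stronger units. Allow each unit $s$ values, updated by an arbitrary function of the input, the earlier units and its own previous value. Such cascades represent an automaton exactly when every simple group dividing its transition monoid divides $S_s$ [Krohn, 1965]. Here a divisor is a quotient of a subsemigroup. The least $r$ for which $S_r$ fails this condition is 3 for $s=2$, is 5 for $s=3,4$, and is $s+1$ for $s\ge5$.

A group in the transition monoid acts faithfully on the live states in its image. When $k\theta^r<1$, after the deletions of Lemma 3 there are fewer than $r$ such states, so the group embeds in $S_{r-1}$. When $k\theta^r>1$, the shuffle of Theorem 2 makes $S_r$ a divisor.

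**Corollary 3:** *For cascades of arbitrary $s$-valued units, the critical branching is $k^{2/3}$ if $s=2$, is $k^{4/5}$ if $s=3$ or $4$, and is $k^{s/(s+1)}$ if $s\ge5$. The number of changes needed for representability is bounded in probability below this value, and is whp $\Theta(n)$ above it.*

The value $k^{4/5}$ also has a meaning independent of any architecture. Let $k\theta^5<1$, and let the nonempty words $w,w'$ represent elements of a group which permutes at least five live states. For a suitable $j$, both $w^j$ and $w'^j$ fix these states, so $w^jw'^j$ gives a closed 5-run. On the event of Lemma 3, $w^j$ and $w'^j$ go around the same cycle. Then $w$ and $w'$ have the same primitive root, and commute. Thus whp every group in the monoid is abelian or embeds in $S_4$, and so is solvable.

A regular language lies in $\mathrm{ACC}^0$ if all groups in its syntactic monoid are solvable. Otherwise it is $\mathrm{NC}^1$-complete under constant-depth reductions [Barrington, 1992]. Together with Corollary 2, this gives:

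**Corollary 4:** *If $d<k^{4/5}$, the language is whp in $\mathrm{ACC}^0$. If $d>k^{4/5}$, it is whp finite or $\mathrm{NC}^1$-complete.*

We have not determined how many changes are needed exactly at $d=\sqrt k$, nor the exponential rate in Corollary 1. Our results also concern representation only. Whether Fahlman's learning rule finds the small networks which exist below the threshold remains open.
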